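\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries On the optimal rate of convergence of deep recurrent neural network estimates for stationary data with growing memory\par}
\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
We study prediction of a time series whose conditional mean is computed from the last $k$ inputs by a smooth recursion with Lipschitz constant $\lambda$. The data are stationary with bounded conditional variance; no mixing is assumed. We determine the minimax risk up to constant factors, jointly in $k$ and the sample size, for contractive, expansive and marginally stable recursions. One recurrent neural network estimate, which knows neither $k$, $\lambda$ nor the smoothness, attains all these rates. For fixed $k$ this removes the logarithmic factor from a theorem of Kohler and Krzy\.zak. For $\lambda>1$ the sample size has to be exponential in $k$. For $\lambda\le 1+1/k$ a polynomial rate holds uniformly in $k$, up to half the sample size, although the recursion need not forget anything.

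\section{Introduction}

\subsection{Scope of this paper}
A recurrent network applies the same map at every time step, so one hopes that a long memory costs little statistically. Kohler and Krzy\.zak (2020) proved a result in this direction. For independent $d$-dimensional inputs, independent sub-Gaussian errors and a regression function given by $k$ steps of a $p$-smooth recursion, their least squares estimate has excess risk at most
\begin{equation}\label{eq:KK}
c(k)\cdot(\log n)^6\cdot n^{-\frac{2p}{2p+d+1}}.
\end{equation}
The exponent is free of $k$, but the constant that comes out of the proof is exponential in $k$. Hence (\ref{eq:KK}) leaves open what memory really costs. We answer this question, and we do so without independence assumptions.

\subsection{A regression problem with dependent data}
Let $(X_t,Y_t)_{t\in\Z}$ be a strictly stationary process with values in $[0,1]^d\times\R$, and let $\A_t$ be the $\sigma$-field generated by $X_t$ and $(X_s,Y_s)_{s<t}$. Put $Q=[0,1]^d\times[-1,1]$. For $G:Q\to\R$ and $H:Q\to[-1,1]$ define $H_0=0$,
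\[
H_j(x_j,\dots,x_1)=H(x_j,H_{j-1}(x_{j-1},\dots,x_1)),\qquad
\mu_t=G(X_t,H_k(X_{t-1},\dots,X_{t-k})).
\]
Fix $p_G,p>0$ and $B\ge1$. For $k\in\N$ and $\lambda>0$, the class $\PP(k,\lambda)$ consists of all such processes for which there are $G$ and $H$ with the following properties.
\begin{itemize}
\item[(A1)] $\EXP\{Y_t|\A_t\}=\mu_t$ and $\EXP\{(Y_t-\mu_t)^2|\A_t\}\le B^2$ almost surely.
\item[(A2)] The H\"older norms satisfy $\|G\|_{C^{p_G}}\le B$ and $\|H\|_{C^p}\le B$.
\item[(A3)] For every $x$, $G(x,\cdot)$ is $B$-Lipschitz and $H(x,\cdot)$ is $\lambda$-Lipschitz.
\end{itemize}
The process need not be ergodic, and $X_t$ may depend on earlier responses. An estimate $m_n$ is a possibly randomized function of $(X_1,Y_1),\dots,(X_n,Y_n)$ and $X_{n+1}$. By (A1) its excess risk is
\begin{align*}
\mathcal{E}(m_n)&=\EXP|Y_{n+1}-m_n|^2-\min_g\EXP|Y_{n+1}-g(X_{n+1},\dots,X_{n+1-k})|^2\\
&=\EXP|m_n-\mu_{n+1}|^2 .
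\end{align*}

\subsection{A recurrent neural network estimate}
As in Kohler and Krzy\.zak (2020), one deep ReLU network with feedback imitates $H$ and a second one imitates $G$. We add \emph{shortcuts}: the state may cross a dyadic time interval in one step, by means of a univariate network attached to that interval. The reason is that consecutive windows $\{t-k,\dots,t-1\}$ share most of their inputs. Learning the net effect of a long shared stretch directly from the responses can be much cheaper than learning $H$ so precisely that it can be iterated across this stretch. The network is selected by a multiplicative weights rule instead of least squares.

\subsection{Main results}
Theorem \ref{th1} bounds the risk of this estimate with a constant independent of $n$, $k$ and $\lambda$. Theorem \ref{th2} gives matching lower bounds in three regimes. For example, let $p_G=p\ge1$. For fixed $\lambda\ne1$ the minimax risk has the order
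\[
\min\Big\{1,\ \max\{1,\lambda^k\}^{\frac{2(d+1)}{2p+d+1}}\cdot n^{-\frac{2p}{2p+d+1}}\Big\}.
\]
For $\lambda\le1+1/k$ it first grows polynomially with the admitted memory and then stops growing, at the level $n^{-\alpha}$ with
\begin{equation}\label{eq:alpha}
\alpha=\max\Big\{\frac{2p}{3p+4d},\ \frac{2(p-1)}{2p+3d+1}\Big\}.
\end{equation}
The first entry is the maximum if and only if $p\le4$.

\subsection{Discussion of related results}
The closest work is Kohler and Krzy\.zak (2020), whose model we generalize; our comparisons refer to the arXiv version. Jiao, Wang and Yan (2024) and Cai et al.\ (2026) show that recurrent networks are optimal up to logarithms for general H\"older functions of a window, where the exponent deteriorates with the window length. Chen et al.\ (2026) treat nonlinear ARMA models under an invertibility condition, and Wieck-Sosa and Shalizi (2026) apply their estimate to predictive states. Feedforward networks for mixing data are analyzed by Kurisu, Fukami and Koike (2022) and by Kohler, Krzy\.zak and Molinero R\"omer (2026). For independent data, feedforward rates without logarithms are due to Liu, Boukai and Shang (2019), Ou and B\"olcskei (2024) and Nagler (2026). Dogariu, Brahmbhatt and Hazan (2025) predict marginally stable nonlinear systems by spectral methods, with bounds in terms of linear approximations of the system. We are not aware of earlier minimax rates in $(n,k)$ for the present model, or of the rate (\ref{eq:alpha}).

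Several of our tools are borrowed. The conversion of cumulative into one-step risk goes back at least to Yang and Barron (1999). Han, Jana and Wu (2023) and Han, Jiang and Wu (2024) showed that it lets stationarity replace mixing. The latter paper and Sharan et al.\ (2018) pay for an unknown hidden state by its entropy; our shortcuts do this for transition maps, on all time scales. The selection rule combines sequential randomization (Audibert (2009)) with the influence function of Catoni (2012); see Moulin, Esposito and van der Hoeven (2025) for related bounds under heavy tails. Lemma \ref{le2} is a variant of known approximation results. It uses the multiplication network of Yarotsky (2017), multiscale rounding as in Siegel (2023) and a finite weight alphabet as in Beknazaryan (2022). The main new ingredients are the shortcuts, Lemmas \ref{le3} and \ref{le4}, and the constructions in the lower bounds.

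\subsection{Notation}
For a function $f$ on a compact box, $[f]_p$ is the largest H\"older constant, with exponent $p-\lceil p\rceil+1$, of its partial derivatives of order $\lceil p\rceil-1$. The norm $\|f\|_{C^p}$ is $[f]_p$ plus the largest supremum norm of a partial derivative of order $0,\dots,\lceil p\rceil-1$. We write $\sigma(u)=\max\{u,0\}$ and $T_\beta u=\max\{-\beta,\min\{\beta,u\}\}$, and $x^{(1)}$ is the first component of $x$. For $r\ge1$ and $0<\delta\le1$ we put
\[
M(r,\delta)=\min\{1/\delta,\ (r/\delta)^{1/p}\},\qquad
\gamma(p)=d/p+\min\{1,1/p\},\qquad \gamma=\gamma(p).
\]
The letter $c$ denotes positive constants that may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on the dimensions, the smoothness indices and $B$.

\subsection{Outline of the paper}
Section \ref{se2} introduces the estimate, Section \ref{se3} states the two theorems, and Section \ref{se4} contains the proofs.

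\section{A recurrent neural network estimate}\label{se2}
Let $\mathcal N_D$ be the set of fully connected ReLU networks with $D$ inputs, one affine output and any positive number of hidden layers of a common width, all of whose weights and biases lie in $\{0,\pm\frac12,\pm1\}$. The size $|f|$ of a network is the number of its weights and biases, zeros included. Size and width determine the depth, so there are at most $s5^s\le10^s$ networks of size $s$. Hence
\begin{equation}\label{eq:kraft}
\sum_{f\in\mathcal N_D}e^{-3|f|}\le1 .
\end{equation}

A \emph{recurrent network} $\theta$ consists of
\begin{itemize}
\item a window length $\ell\in\{1,\dots,\lfloor n/2\rfloor\}$ and two levels $i_0,i_1\in\{0,\dots,n-1\}$,
\item two networks $g,h\in\mathcal N_{d+1}$,
\item a shortcut $\phi_I\in\mathcal N_1$ for every $I\in\I$.
\end{itemize}
Here $\I$ is the set of all dyadic intervals $\{j2^i+1,\dots,(j+1)2^i\}\subseteq\{1-n,\dots,n\}$ with $j\in\Z$ and level $i_0\le i\le i_1$. It is empty if $i_0>i_1$.

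Let $N=\lceil n/2\rceil$. The output of $\theta$ at time $t\in\{1,\dots,N\}$ is computed as follows. Partition the window $\{t-\ell,\dots,t-1\}$ into the maximal elements of $\I$ contained in it and the remaining single points. Start with $z=0$ and pass through the pieces chronologically. Replace $z$ by $T_1h(X_s,z)$ at a single point $s$, and by $T_1\phi_I(z)$ at an interval $I$. With the final state $z$ set $f_t(\theta)=T_Bg(X_t,z)$.

Put $|\theta|=|g|+|h|+\sum_{I\in\I}|\phi_I|$ and $w_1(\theta)=n^{-3}e^{-3|\theta|}$. By (\ref{eq:kraft}) these weights sum to at most one. With $\eta=1/(40B^2)$ define recursively
\begin{gather*}
W_t=\sum_\theta w_t(\theta),\qquad \pi_t=w_t/W_t,\qquad \bar f_t=\sum_\theta\pi_t(\theta)f_t(\theta),\\
Z_t(\theta)=\eta\big((Y_t-\bar f_t)^2-(Y_t-f_t(\theta))^2\big),\qquad
w_{t+1}(\theta)=w_t(\theta)\big(1+Z_t(\theta)+Z_t(\theta)^2/2\big).
\end{gather*}
The last factor is at least $1/2$ and is bounded in $\theta$, so $0<W_t<\infty$.

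To obtain the estimate, draw $\tau$ uniformly from $\{1,\dots,N\}$ and apply these definitions to the shifted data $(X_{s+n+1-\tau},Y_{s+n+1-\tau})_s$, for which time $\tau$ is the original time $n+1$. Draw $\hat\theta$ from $\pi_\tau$ and set
\begin{equation}\label{eq:est}
m_n=f_\tau(\hat\theta).
\end{equation}
Only $X_2,\dots,X_{n+1}$ and $Y_2,\dots,Y_n$ enter this computation. The only parameter of the model it requires, apart from $d$, is $B$.

\section{Main results}\label{se3}
Define the \emph{gain} and the \emph{effective memory} of the recursion by
\[
\Lambda=\max\{1,\lambda^k\},\qquad \kappa=\min\{k,\ 1+1/|\log\lambda|\},
\]
where $\kappa=k$ for $\lambda=1$. Set $\rho_G=n^{-2/(2+\gamma(p_G))}$ and
\begin{align*}
\rho_1&=\Big(\frac{(\kappa\Lambda)^{d+1}}{n^p}\Big)^{\frac2{2p+d+1}},&
\rho_2&=\Big(\frac{\kappa^d\Lambda^{d+p}}{n^p}\Big)^{\frac2{3p+d}},\\
\rho_3&=\Big(\frac{\Lambda^{d+1}}{n^{p-1}}\Big)^{\frac2{2p+3d+1}},&
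\rho_4&=\Big(\frac{\Lambda^{2d+p}}{n^p}\Big)^{\frac2{3p+4d}}.
\end{align*}

\begin{theorem}\label{th1}
There is a constant $c=c(d,p_G,p,B)$ such that for all $k\in\N$, $\lambda>0$, $n\ge2k$ and every process in $\PP(k,\lambda)$ the estimate (\ref{eq:est}) satisfies
\[
\mathcal E(m_n)\le c\cdot\big(\rho_G+\min\{1,\rho_1,\rho_2,\rho_3,\rho_4\}\big).
\]
\end{theorem}

For a class $\PP$ let $\mathcal R_n(\PP)=\inf\sup_{\PP}\mathcal E$, where the infimum is over all estimates. The symbol $\asymp$ means equality up to factors independent of $n$ and $k$.

\begin{theorem}\label{th2}
Let $B$ be sufficiently large in terms of $d,p_G,p$ and, in a) and b), of $\lambda$. For all $k\ge2$ and $n\ge2k$ the following rates hold and are attained by (\ref{eq:est}).

\smallskip\noindent
a) For fixed $\lambda<1$,
\[
\mathcal R_n(\PP(k,\lambda))\asymp\rho_G+n^{-\frac2{2+\gamma}}.
\]
b) For fixed $\lambda>1$,
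\[
\mathcal R_n(\PP(k,\lambda))\asymp\rho_G+\min\Big\{1,\Big(\frac{\lambda^{k\gamma}}n\Big)^{\frac2{2+\gamma}}\Big\}.
\]
c) For the marginally stable class $\PP_k^*=\bigcup_{\ell\le k}\PP(\ell,1+1/\ell)$ and $\alpha$ from (\ref{eq:alpha}),
\[
\mathcal R_n(\PP_k^*)\asymp\rho_G+\min\Big\{\Big(\frac{k^{d+1}}{n^p}\Big)^{\frac2{2p+d+1}},\ \Big(\frac{k^d}{n^p}\Big)^{\frac2{3p+d}},\ n^{-\alpha}\Big\}.
\]
If $p\ge7$, the same is true for $\bigcup_{\ell\le k}\PP(\ell,1)$.

\smallskip\noindent
All lower bounds hold with independent standard normal errors which are independent of the inputs. Those in a) and b) hold with independent uniformly distributed inputs.
\end{theorem}

\begin{remark}
The model of Kohler and Krzy\.zak (2020) is a special case. There $G$ and $H$ are defined on $\R^{d+1}$ and are Lipschitz in the state with a constant $C>1$. For fixed $k$ all states lie in some $[-A,A]$. Let $\zeta:\R\to[-7/8,7/8]$ be smooth, $1$-Lipschitz and equal to the identity on $[-3/4,3/4]$. Then $G(x,2Az)$ and $\zeta(H(x,2Az)/(2A))$ give the same $\mu_t$ and satisfy (A1)--(A3) with $\lambda=C$ and $B$ large. With $p_*=\min\{p_G,p\}$, Theorem \ref{th1} yields for fixed $k$ the rate
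\[
n^{-\frac{2p_*}{2p_*+d+1}}\quad\text{if }p_*\ge1,\qquad
n^{-\frac{2p_*}{3p_*+d}}\quad\text{if }p_*<1 .
\]
So the factor $(\log n)^6$ disappears, and for $p_*<1$ the exponent improves. By Theorem \ref{th2} b), for $\lambda>1$ the minimax risk tends to zero if and only if $n/\lambda^{k\gamma}\to\infty$, even for independent inputs. In this sense a curse of dimensionality remains under their assumptions.
\end{remark}

\begin{remark}
For $\lambda<1$ the upper bound in a) also holds for $k>n/2$ and for $k=\infty$. Indeed, shortening the window to length $\lfloor n/2\rfloor$ changes $\mu_t$ by at most $B\lambda^{\lfloor n/2\rfloor}$, and Lemma \ref{le1} below does not use the form of $\mu_t$.
\end{remark}

\begin{remark}
By Jensen's inequality, averaging (\ref{eq:est}) over $\tau$ and $\hat\theta$ gives a nonrandomized estimate with the same bounds. We make no claim of computational efficiency. We also do not claim that Theorem \ref{th1} is sharp outside the regimes of Theorem \ref{th2}. In particular the lower bound in c) uses dependent inputs, and independent inputs may allow a better dependence on $k$ there.
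\end{remark}

\section{Proofs}\label{se4}

\subsection{An auxiliary result on sequential prediction}
In the next lemma $f_t$ refers to the unshifted data. The comparison network is allowed to be random, because good shortcuts depend on the inputs.

\begin{lemma}\label{le1}
Assume stationarity, (A1) and $|\mu_t|\le B$. Let $\theta^*$ be a random recurrent network of bounded size such that $f_t^*=f_t(\theta^*)$ is $\A_t$-measurable for $t=1,\dots,N$. Then
\[
\mathcal E(m_n)\le\frac3N\sum_{t=1}^N\EXP|f_t^*-\mu_t|^2+\frac{6(\EXP|\theta^*|+\log n)}{\eta N}.
\]
\end{lemma}

\begin{proof}
Let $v_t=\sum_\theta\pi_t(\theta)(f_t(\theta)-\bar f_t)^2$. By stationarity,
\begin{equation}\label{eq:stat}
\mathcal E(m_n)=\frac1N\sum_{t=1}^N\EXP\sum_\theta\pi_t(\theta)(f_t(\theta)-\mu_t)^2
=\frac1N\sum_{t=1}^N\EXP\{v_t+(\bar f_t-\mu_t)^2\}.
\end{equation}
The quantities $\pi_t$, $f_t(\theta)$ and $\bar f_t$ are $\A_t$-measurable, and
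$Z_t(\theta)=\eta(f_t(\theta)-\bar f_t)(2Y_t-f_t(\theta)-\bar f_t)$. The conditional second moment of the last factor is at most $4B^2+16B^2$. Therefore
\begin{equation}\label{eq:Z2}
\EXP\{Z_t(\theta)^2|\A_t\}\le\frac\eta2(f_t(\theta)-\bar f_t)^2 .
\end{equation}
This also holds for $\theta^*$, as $f_t^*$ is $\A_t$-measurable. Since $\sum_\theta\pi_t(\theta)Z_t(\theta)=-\eta v_t$, the inequality $\log(1+u)\le u$ and (\ref{eq:Z2}) give
\[
\EXP\log\frac{W_{t+1}}{W_t}\le-\eta\EXP v_t+\frac\eta4\EXP v_t\le-\frac\eta2\EXP v_t .
\]
From $(1+u+u^2/2)(1-u+u^2/2)\ge1$ we get $\log(1+u+u^2/2)\ge u-u^2/2$ for all $u\in\R$. Hence
\begin{align*}
\EXP\log\frac{w_{t+1}(\theta^*)}{w_t(\theta^*)}
&\ge\eta\,\EXP\Big\{(\bar f_t-\mu_t)^2-(f_t^*-\mu_t)^2-\frac14(f_t^*-\bar f_t)^2\Big\}\\
&\ge\frac\eta2\EXP(\bar f_t-\mu_t)^2-\frac{3\eta}2\EXP(f_t^*-\mu_t)^2 .
\end{align*}
Sum both bounds over $t$ and use $w_{N+1}(\theta^*)\le W_{N+1}$ and $W_1\le1$. This yields
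\[
\frac\eta2\sum_{t=1}^N\EXP\{v_t+(\bar f_t-\mu_t)^2\}\le\frac{3\eta}2\sum_{t=1}^N\EXP(f_t^*-\mu_t)^2+3\EXP|\theta^*|+3\log n,
\]
and (\ref{eq:stat}) completes the proof.
\end{proof}

\subsection{Approximation results for neural networks}
We describe networks by programs. A program has $K$ real registers, which initially hold the inputs and zeros. Each step overwrites one register by $0$, $1$, $\pm u$, $u/2$, $\sigma(u)$ or $u+v$, where $u,v$ are the contents of different registers. Storing each content $u$ as $(\sigma(u),\sigma(-u))$ turns a program with $L$ steps into an element of $\mathcal N_D$ with width $2K$ and $L+1$ hidden layers.

A function has \emph{cost} $O(L)$ if it is computed with $O(1)$ registers in $O(L)$ steps. It is then a network of size $O(L)$. Registers can be reused, so costs add up in sums and compositions of any length. Minima, maxima and bounded integer multiples have cost $O(1)$. Multiplication by $2^{\pm j}$, or by a bounded number in $2^{-j}\Z$, has cost $O(j+1)$.

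Products of two bounded numbers can be computed up to error $a\le1$ at cost $O(\log(2/a))$. This follows by polarization from the formula of Yarotsky (2017): for $u\in[0,1]$ we have $u^2=u-\sum_{i\ge1}u_i$, where $u_0=u$ and $u_{i+1}=\frac12\min\{u_i,4^{-i}-u_i\}\in[0,4^{-i-1}]$. The same cost bound therefore holds for any fixed polynomial on a bounded set.

\begin{lemma}\label{le2}
Let $F:[0,1]^D\to\R$ satisfy $\|F\|_{C^p}\le B$ and let $0<a\le1$. There is a function $f$ of cost $O(a^{-D/p})$ with $\|f-F\|_\infty\le a$.
\end{lemma}

\begin{proof}
Let $q=\lceil p\rceil$ and let $b$ be the even cardinal B-spline of degree $2q-1$, with support $[-q,q]$. It is a linear combination of the functions $\sigma(y-i)^{2q-1}$, $|i|\le q$. Put $\mathbf b(y)=\prod_{i=1}^Db(y_i)$. Let $S_j$ be the span on $[0,1]^D$ of the functions $\mathbf b(2^jx-\nu)$, $\nu\in V_j=\{1-q,\dots,2^j+q-1\}^D$. We use three standard facts (see, e.g., DeVore and Popov (1988)). The spaces $S_j$ are nested. There are $s_j\in S_j$ with $\|F-s_j\|_\infty\le c2^{-jp}$. Finally,
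\[
c^{-1}\max_\nu|a_\nu|\le\Big\|\sum_\nu a_\nu\mathbf b(2^j\cdot-\nu)\Big\|_\infty\le\max_\nu|a_\nu| .
\]
Start with $\tilde s_{-1}=0$. Round the coefficients of $s_j-\tilde s_{j-1}\in S_j$ to multiples of $2^{-\lceil jp\rceil}$ and add the result to $\tilde s_{j-1}$ to get $\tilde s_j$. Then $\|s_j-\tilde s_j\|_\infty\le2^{-jp}$ for all $j$, and so $\|s_j-\tilde s_{j-1}\|_\infty\le c2^{-jp}$. Thus
\[
\tilde s_J(x)=\sum_{j=0}^J2^{-\lceil jp\rceil}\sum_{\nu\in V_j}n_{j,\nu}\,\mathbf b(2^jx-\nu)
\]
with integers $|n_{j,\nu}|\le c$. We have $\|F-\tilde s_J\|_\infty\le a/2$ for some $J$ with $2^J\le ca^{-1/p}$.

Split $V_j$ into its residue classes modulo $2q+1$. For such a class $V=V^1\times\dots\times V^D$ and $y=2^jx$,
\begin{align*}
\sum_{\nu\in V}n_{j,\nu}\mathbf b(y-\nu)
={}&\Big(\sum_{\nu\in V}n_{j,\nu}\min\{1,\sigma(q+1-\|y-\nu\|_\infty)\}\Big)\\
&\times\prod_{i=1}^Db\big(\min\{q,\operatorname{dist}(y_i,V^i)\}\big).
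\end{align*}
Indeed, if $\|y-\nu\|_\infty<q$ for some $\nu\in V$, only this $\nu$ contributes on either side. Otherwise both sides vanish.

Traverse $V$ along a path of neighbouring points while updating $y-\nu$. This computes the bracket and the $D$ distances exactly at cost $O(2^{jD})$. The bracket is bounded, so the product can then be evaluated up to error $a/c$ at cost $O(\log(2/a))$. Since $\sum_j2^{-jp}\le c$, we obtain $\tilde s_J$ up to error $a/2$ at cost $O(2^{JD}+\log^2(2/a))=O(a^{-D/p})$.
\end{proof}

The next lemma shows that the state variable may be resolved more coarsely than the input: the term $\delta$ in (\ref{eq:step}) will not add up under iteration.

\begin{lemma}\label{le3}
Let $F:Q\to\R$ satisfy $\|F\|_{C^p}\le B$ and be $\lambda$-Lipschitz in its last argument. For $r\ge1$ and $0<\delta\le1$ there is a function $f$ of cost $O((r/\delta)^{d/p}M(r,\delta))$ such that
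\begin{equation}\label{eq:step}
|f(x,\hat z)-F(x,z)|\le\lambda\max\{|\hat z-z|,\delta\}+\delta/r
\end{equation}
for all $x\in[0,1]^d$ and $z,\hat z\in[-1,1]$.
\end{lemma}

\begin{proof}
Put $a=\delta/r$. If $M(r,\delta)=a^{-1/p}$, apply Lemma \ref{le2} with $D=d+1$. Otherwise let $w\in(\delta/2,\delta]$ be a power of two and consider the interpolant
\[
F^w(x,z)=\sum_{|i|\le1/w}F(x,iw)\,t_i(z),\qquad t_i(z)=\sigma(1-|z/w-i|).
\]
Write $\hat z=\beta u+(1-\beta)v$ with neighbouring knots $u<v$ and $\beta\in[0,1]$. Then
\[
|F^w(x,\hat z)-F(x,z)|\le\lambda\big(\beta|u-z|+(1-\beta)|v-z|\big).
\]
The right-hand side equals $\lambda|\hat z-z|$ if $z\notin(u,v)$, and is at most $\lambda w$ otherwise.

It remains to approximate $F^w$ within $a$. By Lemma \ref{le2}, each summand can be computed within $a/2$ at cost $O(a^{-d/p})$, if $z/w-i$ is kept in a register. Truncate the result at height $\lceil B\rceil t_i(z)$. This does not increase its error and makes it exact where $t_i(z)=0$. At most two $t_i(z)$ are nonzero, so the total error is at most $a$. The total cost is $O(a^{-d/p}/\delta)$.
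\end{proof}

\subsection{A bound on the size of the shortcuts}
The $C^p$ norm of a composition of $r$ nonexpansive maps can grow faster than $r$. Nevertheless the composition is as cheap to approximate as a function with norm of order $r$.

\begin{lemma}\label{le4}
Let $\psi_1,\dots,\psi_r:[-1,1]\to[-1,1]$ be $e^{2/r}$-Lipschitz with $\|\psi_s\|_{C^p}\le B$, and let $0<\delta\le1$. Then $\Phi=\psi_r\circ\dots\circ\psi_1$ can be approximated uniformly within $\delta$ at cost $O(M(r,\delta))$.
\end{lemma}

\begin{proof}
As $\Phi$ is $e^2$-Lipschitz, Lemma \ref{le2} gives the cost $O(1/\delta)$. This settles the cases $p\le1$ and $\delta\ge r^{-1/(p-1)}$. So let $p>1$ and $\delta<r^{-1/(p-1)}$. It suffices to reach error $c\delta$, and we may assume that $\delta$ is a power of two. Let $v\le1$ be the smallest power of two with $v\ge r^{-1/(p-1)}$, and put $a=\delta/v<1$.

We use two classical inequalities on $[0,1]$ (H\"ormander (1976), Appendix A):
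\begin{equation}\label{eq:hoer}
\|u\|_{C^p}\le c(\|u\|_\infty+[u]_p),\qquad
\|u\circ F\|_{C^p}\le c\|u\|_{C^p}(1+\|F\|_{C^p}),
\end{equation}
the second for $2$-Lipschitz maps $F:[0,1]\to[0,1]$.

In the first three steps we fix $J_0=[z_0,z_0+v]\subseteq[-1,1]$ and show that
\[
\varphi(y)=(\Phi(z_0+vy)-\Phi(z_0))/v\qquad(0\le y\le1)
\]
can be approximated within $ca$ at cost $O(a^{-1/p})$.

\emph{Step 1: a map that hardly shrinks the interval is almost affine.}
Let $J_s=\psi_s(J_{s-1})$. If some $J_s$ is a point, then $\varphi=0$. Otherwise put
\[
l_s=e^{-2s/r}|J_s|/v,\qquad 1+\beta_s=l_{s-1}/l_s\ge1 .
\]
Let $A_0(y)=z_0+vy$. Choose affine bijections $A_s:[0,1]\to J_s$ successively, oriented so that the surjection $\chi_s=A_s^{-1}\circ\psi_s\circ A_{s-1}$ of $[0,1]$ satisfies $\chi_s(y_0)=0$ and $\chi_s(y_1)=1$ for some $y_0<y_1$.

The map $\chi_s$ is $(1+\beta_s)$-Lipschitz, so $y_0\le\beta_s$ and $y_1\ge1-\beta_s$. If $\beta_s\le1$, it follows that $\chi_s(y)\le(1+\beta_s)(y+\beta_s)\le y+3\beta_s$, and symmetrically $\chi_s(y)\ge y-3\beta_s$. For $\beta_s>1$ the bound $|\chi_s(y)-y|\le3\beta_s$ is trivial. Moreover,
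\[
[\chi_s]_p\le B|J_{s-1}|^p/|J_s|\le B(1+\beta_s)(e^2v)^{p-1}\le c(1+\beta_s)/r .
\]
Since $[\id]_p=0$, the first inequality in (\ref{eq:hoer}) gives $\|\chi_s-\id\|_{C^p}\le c(\beta_s+1/r)$. By the second one, every $2$-Lipschitz $F:[0,1]\to[0,1]$ satisfies
\begin{equation}\label{eq:tame}
1+\|\chi_s\circ F\|_{C^p}\le\big(1+c(\beta_s+1/r)\big)(1+\|F\|_{C^p}).
\end{equation}

\emph{Step 2: division into stages.}
Put $s_0=0$. Let $s_{i+1}$ be the first $s>s_i$ with $l_s\le l_{s_i}/2$, or $r$ if there is none, and stop when $s_m=r$. For $i<m$ set
\[
\Psi_i=\chi_{s_{i+1}}\circ\dots\circ\chi_{s_i+1},\qquad K_i=l_{s_i}/l_{s_{i+1}} .
\]
Then $l_{s_i}\le2^{-i}$ and $\Psi_i$ is $K_i$-Lipschitz. Before the last map of a stage, the product of the factors $1+\beta_s$ is less than $2$. So the partial compositions are $2$-Lipschitz and these $\beta_s$ sum to at most $1$. The last map has $1+\beta_s\le K_i$. Iterating (\ref{eq:tame}) therefore gives
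\[
\|\Psi_i\|_{C^p}\le cK_i .
\]
With $\Psi=\Psi_{m-1}\circ\dots\circ\Psi_0$ we have $\varphi=\pm e^2l_r(\Psi-\Psi(0))$.

\emph{Step 3: later stages need less accuracy.}
If $l_r\le a$, approximate $\varphi$ by zero. Otherwise $2^i<1/a$ for all $i<m$, and $\prod_iK_i=1/l_r<1/a$. Apply Lemma \ref{le2} to $2^{-\lceil\log_2K_i\rceil}\Psi_i$ with accuracy $a2^{i/2}\le1$, scale back and truncate to $[0,1]$. This gives $\hat\Psi_i$ with $\|\hat\Psi_i-\Psi_i\|_\infty\le2K_ia2^{i/2}$. The composition $\hat\Psi$ of these functions has cost
\[
O\Big(\sum_{i<m}\big((a2^{i/2})^{-1/p}+1+\log K_i\big)\Big)=O(a^{-1/p}).
\]
The exact stages after stage $i$ have joint Lipschitz constant at most $l_{s_{i+1}}/l_r$. By telescoping,
\[
l_r\|\hat\Psi-\Psi\|_\infty\le\sum_{i<m}2\,l_{s_i}a2^{i/2}\le ca .
\]
The final affine map has bounded coefficients and is computed within $a$ at cost $O(\log(2/a))$. This proves the claim on $\varphi$.

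\emph{Step 4: joining the pieces.}
For $0\le j<2/v$ let $\varphi_j$ belong to $z_0=-1+jv$, and put $y_j=\min\{1,\sigma((z+1)/v-j)\}$. Then
\[
\frac{\Phi(z)-\Phi(-1)}v=\sum_j\varphi_j(1)y_j+\sum_j\big(\varphi_j(y_j)-\varphi_j(1)y_j\big),
\]
and the vector $(y_j)_j$ has the form $(1,\dots,1,y,0,\dots,0)$.

Choose $b_j\in a\Z$ whose partial sums are within $a$ of those of the $\varphi_j(1)$. The $b_j$ are bounded, $\sum_jb_jy_j$ is within $a$ of the first sum, and each of its terms is computed exactly at cost $O(\log(2/a))$.

The $j$-th term of the second sum is at most $15\min\{y_j,1-y_j\}$ in absolute value, because $\varphi_j$ is $e^2$-Lipschitz. Approximate it within $ca$ by Step 3 and truncate at this height. Then at most one term has a nonzero error.

Altogether we obtain $\Phi$ within $cva=c\delta$ at cost $O(v^{-1}a^{-1/p}+\log(2/\delta))$. This is $O((r/\delta)^{1/p})$ because $v^{-(p-1)}\le r$.
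\end{proof}

\subsection{Proof of Theorem \ref{th1}}
Let $\eps^2=\min\{\rho_1,\dots,\rho_4\}$. Since $\mathcal E(m_n)\le4B^2$, we may assume $\eps<1$. Put $\delta=\eps/\Lambda$, and let $r\ge1$ be a real number to be chosen at the end.

\emph{Step 1: the comparison network.}
We define $\theta^*$ with $\ell=k$. Choose $h$ by Lemma \ref{le3} applied to $H,r,\delta$. Choose $g$ by the same lemma applied to $G$, with $(p_G,B,1,\sqrt{\rho_G})$ in place of $(p,\lambda,r,\delta)$. Then $|g|\le c\rho_G^{-\gamma(p_G)/2}=cn\rho_G$.

If $r>\kappa/4$, we use no shortcuts. Otherwise let $i_0$ be minimal with $2^{i_0}\ge2r$ and $i_1$ maximal with $2^{i_1}\le\kappa$. Then $1\le i_0\le i_1$. For $i_0\le i\le i_1$ we have $\lambda^{2^i}\le e^2$, since $2^i\le2(\kappa-1)\le2/\log\lambda$ if $\lambda>1$.

For $I\in\I$ of level $i$ let $\Phi_I$ be the chronological composition of the maps $H(X_s,\cdot)$, $s\in I$. By Lemma \ref{le4} there is a network $\phi_I$ with
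\[
\|\phi_I-\Phi_I\|_\infty\le\delta_i:=\frac{\delta}{(1+i-i_0)^2},\qquad|\phi_I|\le cM(2^i,\delta_i).
\]
We take the first such network in a fixed enumeration, so $\phi_I$ is a measurable function of $(X_s)_{s\in I}$. The output $f_t(\theta^*)$ uses only intervals ending before $t$, hence it is $\A_t$-measurable.

There are at most $2n2^{-i}$ intervals of level $i$. Also $\sum_{i\ge i_0}2^{-i}/\delta_i\le c/(r\delta)$, and for $p>1$ we have $\sum_{i\ge i_0}2^{-i}(2^i/\delta_i)^{1/p}\le c(r/\delta)^{1/p}/r$. As $M(r,\delta)=1/\delta$ for $p\le1$, in all cases
\begin{equation}\label{eq:size}
|\theta^*|\le cn\rho_G+cM(r,\delta)\Big((r/\delta)^{d/p}+\frac nr\,1_{\{r\le\kappa/4\}}\Big).
\end{equation}

\emph{Step 2: its error.}
Fix $t\le N$, and let $n_1,\dots,n_m$ be the lengths of the pieces of the window. Let $e_j$ be the distance between the state of $\theta^*$ and the true state after $j$ pieces. Truncation does not increase errors, so $e_0=0$ and
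\[
e_j\le\lambda^{n_j}\max\{e_{j-1},\delta\}+a_j ,
\]
where $a_j=\delta/r$ for a single point and $a_j=\delta_i$ for an interval of level $i$. Induction gives
\[
e_j\le\delta\max\{1,\lambda^{n_1+\dots+n_j}\}+\sum_{u\le j}a_u\lambda^{n_{u+1}+\dots+n_j}.
\]
For $j=m$ the first term equals $\eps$. Without shortcuts the sum is $(\delta/r)\sum_{u=0}^{k-1}\lambda^u\le\delta\kappa\Lambda/r\le4\eps$.

With shortcuts we distinguish three kinds of pieces.
\begin{itemize}
\item The single points lie in at most two dyadic intervals of level $i_0$. There are at most $8r$ of them, and they contribute at most $8\eps$.
\item Each level $i<i_1$ occurs at most twice, because the parent of such a piece contains an end of the window and is not contained in the window. These pieces contribute at most $2\Lambda\sum_i\delta_i\le4\eps$.
\item Pieces of level $i_1$ are longer than $\kappa/2$. If $\kappa=k$, there is at most one. Otherwise $2^{i_1}|\log\lambda|\ge1/2$, and their factors $\lambda^{n_{u+1}+\dots+n_m}$ sum to at most $\Lambda/(1-e^{-1/2})$. They contribute at most $3\eps$.
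\end{itemize}
Thus $e_m\le16\eps$, and by the choice of $g$
\begin{equation}\label{eq:err}
|f_t(\theta^*)-\mu_t|\le c(\eps+\sqrt{\rho_G}).
\end{equation}

\emph{Step 3: choice of $r$.}
If $\eps^2=\rho_1$ or $\eps^2=\rho_2$, take $r=\kappa$. No shortcuts occur, and the definitions of $\rho_1$ and $\rho_2$ give, respectively,
\[
(\kappa/\delta)^{(d+1)/p}=n\eps^2\qquad\text{or}\qquad(\kappa/\delta)^{d/p}/\delta=n\eps^2 .
\]
If $\eps^2=\rho_3$, then $p>1$ because $\eps<1$. Take $r=(\delta\eps^{2p})^{-1/(p-1)}$, so that
\[
(r/\delta)^{1/p}/r=\eps^2,\qquad(r/\delta)^{(d+1)/p}=(\Lambda/\eps^3)^{(d+1)/(p-1)}=n\eps^2 .
\]
If $\eps^2=\rho_4$, take $r=1/(\delta\eps^2)$, so that
\[
1/(r\delta)=\eps^2,\qquad(r/\delta)^{d/p}/\delta=(\Lambda^2/\eps^4)^{d/p}\Lambda/\eps=n\eps^2 .
\]
In each case (\ref{eq:size}) yields $|\theta^*|\le cn(\rho_G+\eps^2)$. Inserting this and (\ref{eq:err}) into Lemma \ref{le1} proves the theorem, since $(\log n)/n\le c\rho_G$. \qed

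\subsection{An auxiliary result for the lower bounds}
The window used for prediction overlaps the sample, so we need a version of Assouad's argument in which the tested coordinate depends on the inputs. For a finite set $\J$ and $\omega\in\{-1,1\}^\J$, let $\omega^j$ be $\omega$ with coordinate $j$ flipped.

\begin{lemma}\label{le5}
Let $X=(X_t)_{t\in\Z}$ have a fixed distribution. Under $\omega$ let $Y_t=\mu_t^\omega+\xi_t$, where $\mu^\omega_t$ is a function of $X$ and the $\xi_t$ are independent, standard normal and independent of $X$. Let the event $A$ and the index $J\in\J$ be determined by $X$, and put $D_t=\max_\omega|\mu_t^\omega-\mu_t^{\omega^J}|$. Assume that, for some $c_1,c_2,\eps>0$,
\[
\PROB(A)\ge c_1,\qquad
\min_\omega|\mu_{n+1}^\omega-\mu_{n+1}^{\omega^J}|\ge c_1\eps\ \text{ on }A,\qquad
\EXP\Big\{1_A\sum_{t=1}^nD_t^2\Big\}\le c_2 .
\]
Then every estimate $\hat m$ satisfies $\max_\omega\EXP_\omega|\hat m-\mu_{n+1}^\omega|^2\ge c\eps^2$, where $c>0$ depends only on $c_1$ and $c_2$.
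\end{lemma}

\begin{proof}
By Markov's inequality, $A'=A\cap\{\sum_{t=1}^nD_t^2\le2c_2/c_1\}$ has probability at least $c_1/2$. Condition on a value of $X$ in $A'$ and on the random seed of $\hat m$. Then $J$ is fixed, and the sign vectors split into pairs $\omega,\omega^J$. The two densities $q,q'$ of $(Y_1,\dots,Y_n)$ belonging to a pair are Gaussian with identity covariance and with means at distance at most $\sqrt{2c_2/c_1}$. Hence $\int\min\{q,q'\}\ge c$. The two conditional risks add up to at least $\frac12(c_1\eps)^2\int\min\{q,q'\}$. Now average over the pairs and over $X$.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}
In the proofs of a) and b), constants may also depend on $\lambda$. There $\kappa\le c$, and so $\min\{1,\rho_1,\rho_2\}\le c\min\{1,(\Lambda^\gamma/n)^{2/(2+\gamma)}\}$. In c) we have $\Lambda\le e$ and $\kappa\le k$. Hence all upper bounds follow from Theorem \ref{th1}. It suffices to prove the lower bound for each of the two summands separately.

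\emph{Step 1: the perturbations.}
Given $r\ge1$ and $0<\delta\le1$, put
\[
M_x=\lceil(r/\delta)^{1/p}\rceil,\qquad M_z=\lceil M(r,\delta)\rceil,\qquad w=\frac1{8M_z},\qquad a=\frac{c_0\delta}r ,
\]
with a small constant $c_0>0$. Divide $[0,1/4]^d$ into $M_x^d$ equal cubes, and $[1/2,5/8]$ into $M_z$ intervals of length $w$. Let $\J$ be the set of products of a cube and an interval; we call them cells. The \emph{core} of a cell is the concentric box with half the side lengths.

Let $\psi_j$, $j\in\J$, be affine copies of one smooth $[0,1]$-valued function, such that $\psi_j$ is supported in the interior of cell $j$ and equals one on its core. Put $\Delta_\omega=a\sum_j\omega_j\psi_j$. Then $\|\Delta_\omega\|_{C^p}\le caM_x^p$, and $\Delta_\omega$ is Lipschitz in $z$ with constant $\vartheta=caM_z$. Since $aM_x^p\le2^pc_0$ and $raM_z\le2c_0$, for small $c_0$ we have
\begin{equation}\label{eq:bump}
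\|\Delta_\omega\|_{C^p}\le1,\qquad ra\le w/16,\qquad\vartheta\le1/(2r),
\end{equation}
and in a) also $\vartheta\le\lambda$. All pairs $G,H$ below satisfy (A2) if $B$ is large.

\emph{Step 2: independent inputs.}
Let $r=1$, so that $|\J|\ge\delta^{-\gamma}$. Let the $X_t$ be independent and uniform on $[0,1]^d$, and put
\[
U_s=1/2+X_s^{(1)}/8,\qquad V_s=(X_s,U_{s-1}).
\]
For a time $s_0$ specified below, let $A$ be the event that $V_{s_0}$ lies in the concentric box with a quarter of the side lengths of some cell, and let $J$ be this cell. Then $\PROB(A)=16^{-d}/4$.

Let $J^+$ be the union of $J$ and its neighbours in the $z$-direction, and let $\nu$ be the number of $s\in\{1-k,\dots,n\}$ with $V_s\in J^+$. For $|s-s_0|\ge2$ the variables $V_s$ and $V_{s_0}$ are independent. Therefore $\EXP\{1_A\nu\}\le3+6n\delta^\gamma$. By Lemma \ref{le5} we obtain the lower bound $c\eps^2$, for $\eps\le1$, as soon as
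\begin{equation}\label{eq:three}
n\eps^2\delta^\gamma\le1,\qquad\text{and on $A$:}\quad
\min_\omega|\mu_{n+1}^\omega-\mu_{n+1}^{\omega^J}|\ge\eps/c,\quad\sum_{t=1}^nD_t^2\le c\eps^2\nu .
\end{equation}

\emph{The term $\rho_G$.} Use $p_G$ in place of $p$ throughout the construction, and let $\delta=\eps=\sqrt{\rho_G}$. Take $H(x,z)=1/2+x^{(1)}/8$ and $G=\Delta_\omega$. These models belong to all classes in the theorem. Since $\mu_t^\omega=\Delta_\omega(V_t)$, (\ref{eq:three}) holds with $s_0=n+1$. From now on $G(x,z)=z$.

\emph{Part a).} Let $\delta=\eps=n^{-1/(2+\gamma)}$, $s_0=n$ and
\[
H(x,z)=1/2+x^{(1)}/8+\Delta_\omega(x,z).
\]
After reading $X_s$ the state is within $a\le w/16$ of $U_s$. As $k\ge2$, on $A$ we get $\mu^\omega_{n+1}=U_n+a\omega_J$. Moreover, the argument of $H$ at time $s$ can lie in $J$ only if $V_s\in J^+$. Hence
\[
D_t\le2a\sum_{s=t-k}^{t-1}\lambda^{t-1-s}1_{\{V_s\in J^+\}} .
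\]
The Cauchy--Schwarz inequality gives $\sum_{t=1}^nD_t^2\le4a^2(1-\lambda)^{-2}\nu$, and (\ref{eq:three}) follows.

\emph{Part b).} Let $\eps^2=\min\{1,(\lambda^{k\gamma}/n)^{2/(2+\gamma)}\}$ and $\delta=\eps\lambda^{-k}$. Choose a smooth $\chi:\R\to[0,1]$ with $\chi(0)=1$, $\chi=0$ on $[1/2,\infty)$ and $|\chi'|\le4$. Choose a smooth $1$-Lipschitz $\zeta_0$ which is supported in $[-1/8,1/8]$, is bounded by $1/(4\lambda)$ in absolute value and equals the identity near zero. We may assume that it does so on $[-c_0,c_0]$. Put
\[
H(x,z)=\frac34-\chi(z)\frac{2-x^{(1)}}8+\Delta_\omega(x,z)+\lambda\zeta_0\Big(z-\frac34\Big).
\]
The last three terms vanish outside $z\le1/2$, $1/2\le z\le5/8$ and $z\ge5/8$, respectively. So $H$ is $\lambda$-Lipschitz in $z$ and takes values in $[1/2,1]$.

In the window of time $t$ the first state is $U_{t-k}$ and the second is $3/4+\Delta_\omega(V_{t-k+1})$. Every further step multiplies the deviation from $3/4$ by $\lambda$, because $\lambda^ka\le c_0$. Thus
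\[
\mu_t^\omega=3/4+\lambda^{k-2}\Delta_\omega(V_{t-k+1}).
\]
Since $\lambda^{k-2}a=c_0\eps/\lambda^2$, (\ref{eq:three}) holds with $s_0=n-k+2$.

\emph{Step 3: choice of the memory in c).}
Let $\eps^2<1$ be the minimum in c), and let $\delta=\eps$. Its definition means that $n\eps^2$ is at most each of
\begin{equation}\label{eq:four}
(k/\eps)^{(d+1)/p},\qquad(k/\eps)^{d/p}/\eps,\qquad\eps^{-1-4d/p},\qquad\eps^{-3(d+1)/(p-1)},
\end{equation}
the last one for $p>1$. Put $r^*=\eps^{-3}$ if $p\le4$, and $r^*=\eps^{-(2p+1)/(p-1)}$ if $p>4$. Every $u\in[1,r^*]$ satisfies $u\le\eps^{-3}$ and $u^{p-1}\le\eps^{-2p-1}$, that is, $u\eps^2\le M(u,\eps)$. Furthermore, $(r^*/\eps)^{d/p}M(r^*,\eps)$ is the third number in (\ref{eq:four}) if $p\le4$, and the fourth if $p>4$.

We use Step 1 with $r=\ell:=\min\{k,\lceil r^*\rceil\}$, so $2\le\ell\le2r^*$. The preceding facts and the monotonicity of $M(\cdot,\eps)$ give
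\begin{equation}\label{eq:info}
\ell\eps^2\le2M_z,\qquad n\eps^2\le M_x^dM_z .
\end{equation}

\emph{Step 4: the construction for c).}
Let $\zeta$ be as in Remark 1. Let $b:[0,1]\to[-1,1]$ be smooth, onto and zero on $[0,1/4]$. We use the memory $\ell$ and
\begin{equation}\label{eq:Hc}
H(x,z)=\zeta\big(z+b(x^{(1)})\big)+\Delta_\omega(x,z).
\end{equation}
By (\ref{eq:bump}), $H$ maps into $[-1,1]$ and is $(1+1/\ell)$-Lipschitz in $z$. For $0<|u|\le1$ fix an input $x[u]$ whose first component is mapped to $u$ by $b$. Note that $\Delta_\omega(x[u],\cdot)=0$.

The input process consists of independent blocks of length $3\ell$. Each block draws one of the $M_x^d$ cubes uniformly; call its centre $x^*$ the probe of the block. The block consists of $\ell$ triples
\[
x[-u],\quad x[u],\quad x^*,
\]
where $u$ is the centre of one of the $M_z$ intervals, drawn uniformly and independently for every triple. Shifting the sequence by an independent uniform element of $\{1,\dots,3\ell\}$ makes it stationary. The resulting processes lie in $\PP(\ell,1+1/\ell)$.

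If a window begins at the first or third entry of a triple, the state is zero at every probe, and $\mu_t^\omega$ does not depend on $\omega$. If it begins at a middle entry $x[u]$, the translations in each later triple cancel. At every probe the state is then within $\ell a\le w/16$ of $u$. So each probe $x^*$ hits the core of the cell $j$ containing $(x^*,u)$ and adds exactly $a\omega_j$ to the state. In all cases $\zeta$ acts as the identity.

Let $A$ be the event that the window of time $n+1$ begins at a middle entry and lies within one block, and let $J$ be the cell that it probes. The event $A$ depends only on the shift, and $\PROB(A)\ge2/9$. On $A$ the window contains $\lfloor(\ell+1)/3\rfloor\ge\ell/4$ probes. Flipping $\omega_J$ therefore changes $\mu^\omega_{n+1}$ by at least $c_0\eps/2$.

For $t\le n$ we have $D_t\le2\ell a=2c_0\eps$. Moreover $D_t=0$ unless the window of time $t$ begins in the middle of a triple that drew the interval of $J$, and meets a block that drew the cube of $J$. Condition on a shift in $A$. The triple in question is not the one defining $J$, so the first requirement has probability at most $1/M_z$. At most $4\ell$ windows meet the block defining $J$. Each other window meets at most two blocks, so it satisfies both requirements with probability at most $2/(M_x^dM_z)$. By (\ref{eq:info}),
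\[
\EXP\Big\{1_A\sum_{t=1}^nD_t^2\Big\}\le4c_0^2\eps^2\Big(\frac{4\ell}{M_z}+\frac{2n}{M_x^dM_z}\Big)\le40c_0^2 .
\]
Lemma \ref{le5} gives the lower bound for $\PP_k^*$.

\emph{Step 5: the case $p\ge7$.}
Multiply the first term in (\ref{eq:Hc}) by $1-\vartheta$. Then $H$ is $1$-Lipschitz in $z$. Now
\[
M_z\le2(2r^*/\eps)^{1/p}\le4\eps^{-3/(p-1)}\le4\eps^{-1/2},
\]
so $\ell\vartheta=cc_0\eps M_z\le w/16$ for small $c_0$. The new factor moves the state by at most $\vartheta$ per step. Hence all states stay within $w/8$ of those produced by the translations alone. The probes thus hit the same cores as in Step 4, and $\zeta$ still acts as the identity. Consequently $\mu_t^\omega$ is again affine in $\omega$, and the contribution of each probe is multiplied by a factor in $[(1-\vartheta)^\ell,1]\subseteq[1/2,1]$. The bounds of Step 4 remain valid with $c_0\eps/4$ in place of $c_0\eps/2$, and Lemma \ref{le5} finishes the proof. \qed

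\end{document}
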